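# When Seeing Is Not Believing: A Cube-Root Exponent for Offline Multi-Agent Reinforcement Learning with Monotone Mixers

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Constraint Q-learning (ICQ) scales to many agents by assuming that the joint value is a linear mixture of individual utilities. We ask how much data it takes to match the joint ICQ policy when the mixer may be any monotone function. We study episodic tasks with a commonly observed state and a known product behavior policy.

With $n$ agents and a small constant temperature, every offline learner needs $\exp(\Omega(n^{1/3}))$ trajectories, already with two steps, three states and binary actions. The exponent $1/3$ is optimal. For fixed horizon, temperature, accuracy and numbers of states and individual actions, $\exp(O(n^{1/3}\log^{2/3}n))$ trajectories suffice if computation is unrestricted. Estimating even one ICQ backup costs more, namely $\exp(\Omega(\sqrt n))$.

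One-step tasks behave differently. With binary actions and rewards, uniform data and $N\le\mathrm{poly}(n)$ samples, the minimax regret against joint policies with a fixed density-ratio bound $C\ge6$ is $\Theta(\min\{1,n/(\sqrt N\log^2n)\})$. The decomposed ICQ policy attains this rate with an additive critic and temperature $1/(2\sqrt N)$.

## 1 Introduction

An offline dataset contains a vanishing fraction of the joint actions of a large team. Yang et al. [1] address this with ICQ, which forms its value targets by reweighting the actions in the dataset. They analyze extrapolation error in deterministic tasks and report empirically that ICQ is insensitive to the number of agents. Their Theorem 3 splits the joint ICQ policy into individual policies, provided that the joint value is a *linear* mixture of individual utilities.

The natural next step is to allow *monotone* mixers, the class behind QMIX [2], whose offline use is under active study [3]. Monotonicity preserves decentralized greedy action selection, so one might expect it to preserve scalability as well. Known results leave this open. Learning a monotone critic takes $\exp(\tilde\Theta(\sqrt n))$ samples [4, 5], but a policy learner need not learn the critic. Indeed, a monotone function is trivial to maximize once each agent knows how its actions are ranked.

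We show that the extension has a stretched-exponential cost, and we determine its exponent. Throughout, the state is commonly observed and the behavior policy is a known product.

- **Lower bound (Theorem 1).** In two-step tasks with three states, no learner is guaranteed to match the ICQ policy at temperature $\alpha\le1/20$ from $\exp(n^{1/3}/5)$ trajectories. The learner cannot tell whether an observed reward came from coordination or from luck.
- **Upper bound (Theorem 2).** For fixed horizon, coverage, accuracy and number of individual actions, $\exp(O(n^{1/3}\log^{2/3}n))$ trajectories per state suffice. The learner is not computationally efficient. It avoids estimating ICQ backups, which would require $\exp(\Omega(\sqrt n))$ samples (Proposition 1).
- **One-step tasks (Theorem 3).** For binary actions and rewards, uniform data and polynomially many samples, we find the minimax regret up to constants. A small constant regret against covered joint policies takes $\Theta(n^2/\log^4n)$ samples, and the decomposed policy of [1] is optimal at the right temperature.

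To our knowledge, these are the first matching exponents for offline policy learning under unrestricted monotone mixers.

## 2 Background

**Notation.** There are $n\ge2$ agents, each with an action set $A$ of size $K\ge2$. The finite state set $\mathcal S$ has $H$ layers, one per step, and a fixed initial state. All agents observe the state. This is a special case of a Dec-POMDP, so our lower bounds also hold for that model.

Rewards may be random. They are nonnegative and sum to at most 1 along any trajectory from any state, so $Q^\pi\in[0,1]$. The expected return is $J(\pi)$. The dataset consists of $N$ independent trajectories of a known behavior policy $\mu(\boldsymbol a\mid s)=\prod_i\mu^i(a^i\mid s)$.

A policy may correlate the agents. It is **$C$-covered** if $\pi(\boldsymbol a\mid s)\le C\mu(\boldsymbol a\mid s)$ for all $s,\boldsymbol a$. Any such policy can be executed in a decentralized way with the same expected return: draw one joint action for each state before execution.

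**Implicit Constraint Q-learning.** The joint ICQ policy at temperature $\alpha$ is defined backward through the layers by

$$\pi_\alpha(\boldsymbol a\mid s)=\frac{\mu(\boldsymbol a\mid s)\exp(Q^{\pi_\alpha}(s,\boldsymbol a)/\alpha)}{Z(s)},$$

where $Z(s)$ normalizes. Its action-value function is the fixed point of the ICQ operator of [1], and it is $e^{1/\alpha}$-covered. The *ICQ backup* at $s$ is

$$V^{\pi_\alpha}(s)=\alpha\ln Z(s)+\alpha D_{\rm KL}(\pi_\alpha\|\mu)[s]\ \ge\ \alpha\ln Z(s).\tag{1}$$

**Mixers.** A function $f:A^n\to[0,1]$ is **monotonically mixed** if $f(\boldsymbol a)=\Phi(Q^1(a^1),\dots,Q^n(a^n))$ with $\Phi$ nondecreasing in each argument. Equivalently, each agent's actions can be ordered so that $f$ is nondecreasing. We call $Q$ monotonically mixed if every $Q(s,\cdot)$ is. The mixers and orders are unknown and may depend on $s$, and there is no bound on the size of the mixer.

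If $\Phi$ is linear with weights $\omega^i\ge0$, then $\pi_\alpha$ is the product of the individual policies

$$\pi^i(a\mid s)\propto\mu^i(a\mid s)\exp\big(\omega^i(s)Q^i(s,a)/\alpha\big).\tag{2}$$

This is the decomposition used by ICQ-MA, the multi-agent algorithm of [1].

## 3 Analysis of Offline Learning under Monotone Mixers

We first construct a deterministic reward that looks like noise in any small dataset. We then use it in a two-step task. All proofs are in Appendix A.

### 3.1 A Reward That Looks Like Luck

Let joint actions be $x\in\{\pm1\}^n$, and let $\mu$ be uniform. Fix preferred actions $\sigma\in\{\pm1\}^n$ and an integer $1\le w\le\sqrt n/10$. A *term* is a tuple $T\in[n]^w$. The action $x$ *satisfies* $T$ if $x^i=\sigma^i$ for every $i$ in $T$.

Give each term an independent Poisson count with mean, or *intensity*, $2^w/(4n^w)$. A term is *present* if its count is positive. Set $D(x)=1$ if $x$ satisfies a present term, and $D(x)=0$ otherwise. Thus the team succeeds when some hidden coalition plays its preferred actions. This is a Poisson version of the random DNFs of Talagrand [6] and Blum, Burch and Langford [7].

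Define

$$z(x)=\frac{\langle x,\sigma\rangle}{n},\qquad\theta(x)=\frac{(1+z(x))^w}{4},\qquad\psi(x)=1-e^{-\theta(x)},\qquad\xi=(2/3)^w.$$

The terms satisfied by $x$ have total intensity $\theta(x)$, so $\mathbb E D(x)=\psi(x)$. Both $D$ and $\psi$ are monotonically mixed.

**Lemma 1.** *Let $x_1,\dots,x_N$ be independent and uniform.*

*(a) With probability at least $1-N^2\xi$, no present term is satisfied by two samples. Moreover, the labels $D(x_j)$ can be coupled, with failure probability at most $N^2\xi$, to labels that are independent $\mathrm{Bernoulli}(\psi(x_j))$ given the samples.*

*(b) With probability $1-O(\xi)$, we have $\mu(D=1)\ge1/6$.*

*(c) We have $\mu(z>1/w)\le e^{-n/(2w^2)}$. If $z(x)\le1/w$, then $\theta(x)\le e/4$ and $\psi(x)\le1/2$.*

### 3.2 Two-Step Example

The initial state pays nothing, and agent 1's action selects one of two final states. The *good* state pays $D(x)$. The *decoy* pays a Bernoulli reward with mean $\min\{\psi(x),1/2\}$. Replaying a rewarded action earns 1 in the good state and at most $1/2$ on average in the decoy.

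The data can distinguish the two states in two ways. Two samples may satisfy the same present term, which takes $e^{\Omega(w)}$ samples. Or a sample may be so well coordinated that the cap $1/2$ matters, which takes $e^{\Omega(n/w^2)}$ samples. These costs balance at $w=n^{1/3}$.

**Theorem 1.** *Let $n$ be sufficiently large and $N\le\exp(n^{1/3}/5)$. For every learner there is a task with $H=2$, three states, binary actions and uniform $\mu$, in which $Q^\pi$ is monotonically mixed for every $\pi$, and the output $\hat\pi$ satisfies*

$$J(\pi_\alpha)-\mathbb EJ(\hat\pi)\ge1/10\qquad\text{for every }0<\alpha\le1/20.$$

*The same task has a 6-covered policy $\pi^*$ with $J(\pi^*)-\mathbb EJ(\hat\pi)\ge1/5$.*

The theorem holds even if the learner is told every agent's preferred action in both final states. Estimating the ICQ backup is harder still, because no cap is needed to make the two values differ.

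**Proposition 1.** *Let $\alpha=1/20$, let $n$ be sufficiently large, and let $N\le\exp(\sqrt n/50)$. No estimator finds $V^{\pi_\alpha}$ within $1/5$ with probability $2/3$ on every one-step task with binary actions, uniform $\mu$ and a monotonically mixed mean reward.*

## 4 Approaches That Match the Lower Bounds

### 4.1 Recentering the Constraint

ICQ centers its constraint at $\mu$, where a monotone function can be very complex. We move the center slightly. Given an order on each agent's actions, let $G^i$ be the distribution function of $\mu^i$. Let $\mu_t$ be the product measure with distribution functions $(G^i)^{1+t}$.

The mean of a monotone $f$ increases with $t$, but by at most 1 in total. At some $t\le\rho$ it therefore increases slowly, and there $f$ is close to a function with interactions of order $O(1/\rho)$. Moving the center costs a factor $e^{n\rho^2}$ in samples, and searching over such functions costs $n^{O(1/\rho)}$. These are the two costs of Section 3.2, with $\rho$ in place of $1/w$.

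#### 4.1.1 Theoretical Analysis

Let $\mathcal G_d$ be the span of the functions that depend on at most $d$ agents. For $C\ge1$, $\varepsilon\in(0,1)$ and $\rho\in(0,1]$, put

$$M=\lceil C\ln(1/\varepsilon)\rceil,\qquad d=\lceil8M/(\rho\varepsilon^2)\rceil.$$

The *library* $\Pi$ of a product measure $\mu$ consists of all distributions of the following form. Choose orders, a score $g\in\mathcal G_d$, and a multiple $t\in[0,\rho]$ of $\varepsilon/(Mn)$. Draw $M$ joint actions from $\mu_t$ and return the first one of highest score.

**Lemma 2.** *The library has the following properties.*

*(a) $\ln|\Pi|\le(nK)^{d+2}$.*

*(b) Every $\pi\in\Pi$ satisfies $\mathbb E_\mu[(\pi/\mu)^2]\le M^2e^{n\rho^2}$.*

*(c) For every monotonically mixed $f$ and every distribution $\pi^*\le C\mu$, some $\pi\in\Pi$ satisfies $\mathbb E_\pi f\ge\mathbb E_{\pi^*}f-3\varepsilon$.*

#### 4.1.2 Algorithm

For accuracy $\delta$, take $\varepsilon=\delta/(6H)$ and $\rho=(\ln(nK)/n)^{1/3}$.

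1. Form all policies that use, at each state $s$, a member of the library of $\mu(\cdot\mid s)$.
2. Estimate the return of each by a median of means of importance-weighted trajectory returns.
3. Output a policy with the highest estimate.

**Theorem 2.** *Fix $H$, $C\ge1$ and $\delta\in(0,1)$, and suppose $\ln(nK)\le n$. For any known product behavior policy,*

$$N=|\mathcal S|\exp\!\Big(O_{H,C,\delta}\big(n^{1/3}\ln^{2/3}(nK)\big)\Big)$$

*trajectories suffice for $\mathbb EJ(\hat\pi)\ge J(\pi^*)-\delta$ to hold for every $C$-covered $\pi^*$ whose $Q^{\pi^*}$ is monotonically mixed. In particular, it holds for $\pi^*=\pi_\alpha$ with $C=e^{1/\alpha}$ whenever $Q^{\pi_\alpha}$ is monotonically mixed.*

The upper bound assumes monotonicity only for the comparator, whereas the lower bound grants it for every policy.

**Comparison with other assumptions.** The table shows the dependence on $n$ when $H,C,\delta,K,|\mathcal S|$ are fixed. The lower bounds use the parameters of Theorem 1. The rows other than the third are elementary (Appendix A.5).

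| Assumption | Trajectories |
|---|---|
| Deterministic rewards and transitions, any $Q$ | $O(1)$ |
| Linear mixer | $O(n^2)$ |
| **Monotone mixer** | $\exp(n^{1/3+o(1)})$ |
| None | $\exp(\Omega(n))$ |

Either of the two assumptions in [1], determinism or linearity, is thus enough for scalability. Monotonicity alone is not.

### 4.2 One-Step Tasks

The second step in Theorem 1 is essential. Consider a single state with $H=1$, binary actions, uniform $\mu$, and rewards in $\{0,1\}$ whose mean $f$ is monotonically mixed. Let $J_C$ be the best return of a $C$-covered *joint* policy.

From the samples $(x_j,r_j)$, form the additive critic

$$Q^i(a)=\frac{aW_i}{2N},\qquad W_i=\sum_{j=1}^N(2r_j-1)x_j^i.$$

Up to its constant term, this is an unbiased estimate of the least-squares additive fit to $f$. Apply the ICQ-MA rule (2) with unit weights and $\alpha=1/(2\sqrt N)$. Agent $i$ then acts independently, with mean action $\tanh(W_i/\sqrt N)$.

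**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following hold for these tasks.*

*(a) For all $N\ge1$ and $C\ge1$, this policy satisfies*

$$J_C-\mathbb EJ(\hat\pi)\le\frac{c_1C^2n}{\sqrt N\ln^2n}.$$

*(b) For $C\ge6$, sufficiently large $n$ and $N\le\exp(\sqrt n/60)$, every learner has a task with*

$$J_C-\mathbb EJ(\hat\pi)\ge c_2\min\Big\{1,\frac{n}{\sqrt N\ln^2(nN)}\Big\}.$$

For fixed $C\ge6$ and $N\le\mathrm{poly}(n)$, the bounds match, including the logarithms. In this regime no richer critic improves on the misspecified additive one by more than a constant factor in the worst case.

## 5 Related Work

**Offline multi-agent RL.** Wang et al. [8] give the additive least-squares fit in closed form and show that iterating it can diverge. Zhan et al. [9] learn approximate equilibria with sample complexity polynomial in $n$ and exponential in the interaction rank of the reward, assuming decoupled transitions. A monotone mixer can have full interaction rank, so their guarantee does not cover it.

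**Offline lower bounds.** Hardness under realizability is known through error amplification over long horizons [10], through large state spaces [11], and under partial coverage [12]. Like the construction in [11], ours hides structure until samples collide. Ours has two steps and three states, and the hiding must be done by a monotone function of the actions. That restriction produces the exponent $1/3$.

**Learning monotone functions.** The closest results are the $\exp(\tilde O(\sqrt n))$ learning algorithms [4, 13] and the lower bounds of Blum, Burch and Langford [7] and Black [5]. Lemma 1(a) and Proposition 1 adapt the random-DNF method of those lower bounds. Theorem 2 shows that their exponent $1/2$ does not carry over to policy learning. The capped decoy and the recentering argument are the new steps that give $1/3$.

**Tools.** Lemma 2 combines a Margulis–Russo formula with low-degree approximation; see [14] for both. Choosing the best of several sampled actions comes from BCQ [15] and EMaQ [16]. Theorem 3(a) uses Lindeberg's replacement method and a weighted form of the sharp-threshold argument of [17–19]. Its covariance estimate follows the semigroup proof in [20].

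## 6 Conclusion

With a common state and known product behavior, replacing the linear mixer of ICQ by an arbitrary monotone one raises the worst-case cost of matching its policy from polynomial to $\exp(n^{1/3+o(1)})$, for two-step tasks at a small fixed temperature. Longer fixed horizons do not increase this exponent.

A factor $\log^{2/3}n$ separates our bounds in the exponent. The upper bound does not address computation or private observations. The hard mixer has about $2^{n^{1/3}}$ terms, so the lower bound does not apply to mixing networks of polynomial size. It shows that a polynomial guarantee for such networks must use more than their monotonicity.

## A Detailed Proof

### A.1 Proof of Lemma 1

(a) A term with $\ell$ distinct indices is satisfied by two given samples with probability $4^{-\ell}$. In a uniformly random term, each index repeats an earlier one with conditional probability at most $w/n$. Hence

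$$\mathbb E\,4^{-\ell}\le(1/4+w/n)^w\le3^{-w}.$$

The total intensity is $2^w/4$, so the terms satisfied by a given pair of samples have expected intensity at most $\xi/4$. A union bound proves the first claim.

For each term satisfied by $k\ge2$ samples, give each of those samples its own fresh Poisson count for that term. Given the samples, the resulting labels are independent $\mathrm{Bernoulli}(\psi(x_j))$. They equal $D(x_j)$ unless one of the $1+k$ counts of such a term is positive. Since $1+k\le3\binom k2$, this has probability at most $3\binom N2\xi/4\le N^2\xi$.

(b) Let $p=\mu(D=1)$. Jensen's inequality gives $\mathbb E\theta\ge1/4$. Also $\mathbb E\theta^2\le\mathbb Ee^{2wz}/16\le e^{2w^2/n}/16$. Therefore

$$\mathbb Ep=\mathbb E\psi\ge\mathbb E[\theta-\theta^2/2]\ge1/4-e^{0.02}/32>1/5.$$

Part (a) with $N=2$ gives $\mathbb Ep^2\le(\mathbb E\psi)^2+4\xi$. Chebyshev's inequality proves the claim.

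(c) The tail bound is Hoeffding's inequality. If $z\le1/w$, then $\theta\le e^{wz}/4\le e/4<\ln2$. ∎

### A.2 Proof of Theorem 1

Use the task of Section 3.2 with $w=\lfloor n^{1/3}\rfloor$ and $\sigma=(1,\dots,1)$. Draw $D$ at random, and choose the good state uniformly from the two final states. For every $\pi$, the action value at the initial state depends only on agent 1, and both final mean rewards are nondecreasing. So every $Q^\pi$ is monotonically mixed.

Consider a reference experiment in which both final states pay independent $\mathrm{Bernoulli}(\psi(x))$ rewards. By Lemma 1(a) and (c), for either choice of the good state, the law of the dataset averaged over $D$ is within total variation

$$N^2\xi+Ne^{-n/(2w^2)}=o(1)$$

of the reference law. Here we used $2/5<\ln(3/2)$.

In the reference experiment, the data are independent of which state is good. So in the real experiment $\hat\pi$ enters the decoy with average probability $1/2-o(1)$, and its average return is at most $3/4+o(1)$. Returns are nonnegative, so by Lemma 1(b) some task has both

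$$\mu(D=1)\ge1/6\qquad\text{and}\qquad\mathbb EJ(\hat\pi)\le3/4+o(1).$$

In this task, let $\pi^*$ be $\mu$ conditioned first on entering the good state and then on $D=1$; in the decoy let it equal $\mu$. It is 6-covered and has return 1.

For the ICQ policy, (1) gives value at least $1-\alpha\ln6$ in the good state. Applying (1) again at the initial state gives $J(\pi_\alpha)\ge1-\alpha\ln12>7/8$. Both claims follow for large $n$. ∎

### A.3 Proof of Proposition 1

Take $w=\lfloor\sqrt n/10\rfloor$, so that $N^2\xi=o(1)$. By Lemma 1(a), data with reward $D(x)$, averaged over $D$, are within total variation $o(1)$ of data with reward $\mathrm{Bernoulli}(\psi(x))$.

In the first task, (1) and Lemma 1(b) give $V^{\pi_\alpha}\ge1-(\ln6)/20>0.91$ with probability $1-o(1)$. In the second, $\pi_\alpha$ is $e^{20}$-covered, and $\mu(\psi>1/2)\le e^{-50}$ by Lemma 1(c). Hence $V^{\pi_\alpha}\le1/2+e^{-30}$.

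The two values differ by more than $2/5$. An estimator as in the statement would distinguish the experiments with advantage $1/3-o(1)$, a contradiction. ∎

### A.4 Proof of Lemma 2

Delete the individual actions of probability zero.

(a) The space $\mathcal G_d$ has dimension at most $(1+n(K-1))^d\le(nK)^d$. A score matters only through the set $\{(\boldsymbol a,\boldsymbol a'):g(\boldsymbol a)\ge g(\boldsymbol a')\}$. These sets are homogeneous halfspaces on at most $K^{2n}$ points, so they have VC dimension at most $(nK)^d$. By Sauer's lemma there are at most $(K^{2n}+1)^{(nK)^d}$ of them. Counting orders and values of $t$ as well,

$$\ln|\Pi|\le n\ln K!+\ln(1+Mn/\varepsilon)+(nK)^d\ln(K^{2n}+1)\le4(nK)^{d+1}\le(nK)^{d+2}.$$

(b) The quantile map of $\mu^i$ sends the uniform density on $[0,1]$ to $\mu^i$, and the density $(1+t)u^t$ to $\mu_t^i$. By Jensen's inequality,

$$\mathbb E_{\mu^i}[(\mu_t^i/\mu^i)^2]\le\frac{(1+t)^2}{1+2t}\le1+t^2.$$

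Any rule that selects one of $M$ draws from $\mu_t$ has law at most $M\mu_t$. This proves (b).

(c) Choose orders in which $f$ is nondecreasing.

*Finding the center.* Fix the actions of all agents except $i$. Let $\Delta_k\ge0$ be the increment of $f$ from the $k$-th action of agent $i$ to the next, and put $q_k=G^i(k)^{1+t}$. The mean of $f$ under $\mu_t^i$ is its top value minus $\sum_k\Delta_kq_k$. Its derivative in $t$, multiplied by $1+t$, equals

$$\sum_k\Delta_kq_k\ln\frac1{q_k}\ \ge\ \sum_k\Delta_kq_k(1-q_k)=\tfrac12\mathbb E|f(a)-f(a')|\ \ge\ \mathrm{Var}_i f.$$

Here $a,a'$ are independent draws from $\mu_t^i$, and the last step uses $f\in[0,1]$. Averaging over the other agents and summing over $i$ gives

$$\sum_i\mathbb E_{\mu_t}\mathrm{Var}_if\le(1+t)\frac{d}{dt}\mathbb E_{\mu_t}f.$$

By the mean value theorem, the right side is at most $2/\rho$ for some $t\in[0,\rho]$. Fix this $t$.

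*Finding the score.* Write the orthogonal Efron–Stein decomposition $f=\sum_{I\subseteq[n]}f_I$ in $L^2(\mu_t)$, where $f_I$ depends only on the agents in $I$. It satisfies $\sum_I|I|\,\|f_I\|_2^2=\sum_i\mathbb E\mathrm{Var}_if$ [14, Chapter 8]. Thus $g=\sum_{|I|\le d}f_I$ belongs to $\mathcal G_d$, and

$$\|f-g\|_2^2\le\frac{2}{\rho d}\le\frac{\varepsilon^2}{4M}.$$

*Comparing values.* Let $p_u=\mu(f>u)$, and draw $\boldsymbol a_1,\dots,\boldsymbol a_M$ from $\mu_t$. Since $\mu_t$ stochastically dominates $\mu$,

$$\mathbb E\max_mf(\boldsymbol a_m)\ge\int_0^1(1-e^{-Mp_u})\,du\ge(1-e^{-M/C})\int_0^1\min\{1,Cp_u\}\,du\ge\mathbb E_{\pi^*}f-\varepsilon.\tag{3}$$

The middle step uses concavity of $p\mapsto1-e^{-Mp}$. Selecting by $g$ instead of $f$ loses at most

$$2\,\mathbb E\max_m|f-g|(\boldsymbol a_m)\le2\sqrt M\,\|f-g\|_2\le\varepsilon.$$

Finally, round $t$ down to a grid point $t'$. The ratio of the densities $(1+t)u^t$ and $(1+t')u^{t'}$ is at most $1+t-t'$. Each of the $Mn$ individual draws therefore changes by at most $\varepsilon/(Mn)$ in total variation. This loses at most another $\varepsilon$. ∎

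### A.5 Proof of Theorem 2

At each state, apply Lemma 2(c) to $Q^{\pi^*}(s,\cdot)$ and $\pi^*(\cdot\mid s)$. This gives a candidate $\pi^\circ$. By the performance difference identity,

$$J(\pi^\circ)-J(\pi^*)=\sum_{h=1}^H\mathbb E_{\pi^\circ}\big[Q^{\pi^*}(s_h,\boldsymbol a_h)-V^{\pi^*}(s_h)\big]\ge-3H\varepsilon=-\delta/2.$$

For any candidate $\pi$, the trajectory return multiplied by $\prod_h\pi(\boldsymbol a_h\mid s_h)/\mu(\boldsymbol a_h\mid s_h)$ has mean $J(\pi)$. By Lemma 2(b) and successive conditioning, its second moment is at most $L=(M^2e^{n\rho^2})^H$.

The mean of $\lceil256L/\delta^2\rceil$ copies errs by more than $\delta/8$ with probability at most $1/4$. The median of $k$ such means does so with probability at most $e^{-k/8}$. Take

$$k=\big\lceil8\big(|\mathcal S|(nK)^{d+2}+\ln(4/\delta)\big)\big\rceil.$$

By Lemma 2(a), all estimates are within $\delta/8$ with probability at least $1-\delta/4$. The expected regret is therefore at most $\delta/2+\delta/4+\delta/4$.

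Since $d=O_{H,C,\delta}(1/\rho)$, the number of trajectories satisfies

$$\ln(N/|\mathcal S|)=O_{H,C,\delta}\big(n\rho^2+\rho^{-1}\ln(nK)\big).$$

The choice of $\rho$ gives the theorem. ∎

**The other rows of the table.**

- In a deterministic task, replay the best observed trajectory. Inequality (3), applied to trajectories with $C^H$ in place of $C$, shows that $\lceil C^H\ln(1/\delta)\rceil$ trajectories suffice.
- For a linear mixer, $f\in\mathcal G_1$. Use the library with $t=0$ and $d=1$, whose log-size is $O(n^2K^2)$.
- With no assumption, repeat A.2 with independent $\mathrm{Bernoulli}(1/4)$ values $D(x)$ and a decoy of constant mean $1/4$. The two states are indistinguishable until a joint action repeats, which takes $\Omega(2^{n/2})$ samples.

### A.6 Proof of Theorem 3(a)

The algorithm commutes with relabeling an agent's actions, so assume that $f$ is nondecreasing. Let $F$ be its multilinear extension to $[-1,1]^n$. The product policy with mean vector $m$ has return $F(m)$.

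Write $\hat f(I)=\mathbb E_\mu[f\prod_{i\in I}x^i]$. Let $\partial_if$ be half the difference of $f$ in coordinate $i$, so that $\hat f(i)=\mathbb E\partial_if\ge0$. We first analyze a noiseless version of the policy.

**Lemma 3.** *Let $m_i(s)=1-e^{-s\hat f(i)}$. Then $J_C-F(m(s))=O\big(C^2n/(s\ln^2n)\big)$ for all $s>0$.*

*Proof.* Let $T_\lambda$ multiply Fourier level $k$ by $\lambda^k$. Two-function hypercontractivity [14, Chapter 10] states that $\langle u,T_\lambda v\rangle\le\|u\|_{1+\lambda}\|v\|_{1+\lambda}$ for $\lambda\in[0,1]$. For nondecreasing $\varphi,g$ with values in $[0,1]$, it gives

$$\begin{aligned}\mathrm{Cov}(\varphi,g)&=\sum_i\int_0^1\langle\partial_i\varphi,T_\lambda\partial_ig\rangle\,d\lambda\le\sum_i\int_0^1\big(\hat\varphi(i)\hat g(i)\big)^{1/(1+\lambda)}d\lambda\\&\le\sum_i\sqrt{\hat\varphi(i)\hat g(i)}\,\min\Big\{1,\frac4{\ln(1/\hat\varphi(i))}\Big\}.\end{aligned}\tag{4}$$

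The last step uses $\frac1{1+\lambda}-\frac12\ge\frac{1-\lambda}4$.

Put $f_u=\mathbf 1\{f>u\}$ and $p_u=\mathbb Ef_u$. Let $B$ be the set of $i$ such that $\hat f_u(i)>2n^{-1/4}$ for some $u$. To bound $|B|$, group the levels $u$ by $\lfloor n^{1/4}p_u\rfloor$. Level sets are nested, so within a group each coefficient varies by less than $n^{-1/4}$. By Parseval, one representative of a group has at most $\sqrt n$ coefficients above $n^{-1/4}$. Hence $|B|\le2n^{3/4}$.

Set $\kappa_i=1$ if $i\in B$ or $n<256$, and $\kappa_i=32/\ln n$ otherwise. Then $\kappa_i$ bounds the minimum in (4) for every $\varphi=f_u$, and $\|\kappa\|_2^2=O(n/\ln^2n)$.

Write $m=m(s)$, and define $g(x)=F\big((m_i+(1-m_i)x^i)_i\big)$. Define $g_u$ from $f_u$ in the same way, so that $g=\int_0^1g_u\,du$. Since $m_i'=\hat f(i)(1-m_i)$,

$$\mathbb Eg=F(m),\qquad\frac d{ds}F(m(s))=\sum_i\hat f(i)\hat g(i).$$

Monotonicity gives $g_u\ge f_u$, so $g_u=1$ wherever $f_u=1$. Thus $\mathrm{Cov}(f_u,g_u)=p_u(1-\mathbb Eg_u)$.

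Let $R(s)=\int_0^1\min\{1,Cp_u\}\,du-F(m(s))$. This is nonincreasing and is at least $J_C-F(m(s))$. By (4), followed by Cauchy–Schwarz in $u$ and then in $i$,

$$R\le C\int_0^1p_u(1-\mathbb Eg_u)\,du\le C\sum_i\kappa_i\sqrt{\hat f(i)\hat g(i)}\le C\|\kappa\|_2\sqrt{-R'}.$$

While $R>0$, this says $(1/R)'\ge1/(C^2\|\kappa\|_2^2)$. Integrating proves the lemma. ∎

We may assume $N\ge n^2/\ln^4n$, since otherwise the theorem is trivial. Put $\eta=N^{-1/2}$.

**Step 1: making the agents' estimates independent.** The vector $Y=(2r-1)x$ has density $h(y)=1+f(y)-f(-y)$ with respect to $\mu$. The function $h-1$ is odd and has norm at most 1. In particular, it has no Fourier weight on level 2. The means $b_i=\mathbb EY^i=2\hat f(i)$ satisfy $\|b\|_2\le1$.

Let $Y'$ have independent $\pm1$ coordinates with means $b_i'=\min\{b_i,N^{-1/3}\}$. We replace the $N$ summands of $W$ by independent copies of $Y'$, one at a time.

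Condition on all summands but one, and let $v$ be $\eta$ times their sum. As a function of the remaining summand $y$, the return is $\Psi(y)=F\big((\bar m_i+e_iy^i)_i\big)$, where

$$\bar m_i=\frac{\sinh2v_i}{\cosh2v_i+\cosh2\eta},\qquad e_i=\frac{\sinh2\eta}{\cosh2v_i+\cosh2\eta}.$$

These formulas give

$$0\le\frac{e_i}{\sqrt{1-\bar m_i^2}}\le\frac{\sinh2\eta}{1+\cosh2\eta}\le\eta.$$

We have $\hat\Psi(I)=\partial_IF(\bar m)\prod_{i\in I}e_i$. Parseval's identity under the product measure with mean $\bar m$ therefore gives

$$\sum_I\eta^{-2|I|}\hat\Psi(I)^2\le\sum_I(\partial_IF(\bar m))^2\prod_{i\in I}(1-\bar m_i^2)\le1.\tag{5}$$

Compare $\mathbb E\Psi(Y)=\sum_I\hat\Psi(I)\hat h(I)$ with $\mathbb E\Psi(Y')=\sum_I\hat\Psi(I)\prod_{i\in I}b_i'$. The constant terms agree. The first level is at least as large for $Y$, because $\hat\Psi(i)\ge0$ and $b_i\ge b_i'$.

By (5) and Cauchy–Schwarz, the higher levels contribute at most $\eta^3$ in absolute value for $Y$. For $Y'$ they contribute at most $(e^\zeta-1-\zeta)^{1/2}\le\zeta$, where $\zeta=\eta^2\|b'\|_2^2\le\min\{1,nN^{-5/3}\}$.

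Let $W'$ be the sum after all replacements, and put $m_i^*=\mathbb E\tanh(\eta W_i')$. The coordinates of $W'$ are independent and $F$ is multilinear, so

$$\mathbb EJ(\hat\pi)\ge F(m^*)-N^{-1/2}-nN^{-2/3}.\tag{6}$$

**Step 2: one agent.** Let $\beta=\sqrt Nb_i'$ and $c=\frac34\operatorname{sech}^26$. We claim that $m_i^*\ge1-e^{-c\beta}$.

If $\beta\ge3$, then $1-\tanh v\le2e^{-2v}$ and Hoeffding's lemma give $1-m_i^*\le2e^{2-2\beta}\le e^{-\beta}$.

If $\beta\le3$, let $U$ be a sum of $N-1$ of the signs. The derivative of $m_i^*$ with respect to $b_i'$ is

$$\frac N2\,\mathbb E\big[\tanh(\eta(U+1))-\tanh(\eta(U-1))\big].$$

Chebyshev's inequality gives $|\eta U|\le5$ with probability at least $3/4$, so this derivative is at least $c\sqrt N$. Since $m_i^*=0$ at $b_i'=0$, we obtain $m_i^*\ge c\beta$. This proves the claim.

**Step 3: conclusion.** By the claim, $m_i^*\ge m_i(c\sqrt N)-e^{-cN^{1/6}}$. The function $F$ is nondecreasing and 1-Lipschitz in each coordinate. Lemma 3 and (6) now give

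$$J_C-\mathbb EJ(\hat\pi)\le O\Big(\frac{C^2n}{\sqrt N\ln^2n}\Big)+N^{-1/2}+nN^{-2/3}+ne^{-cN^{1/6}}.$$

For $N\ge n^2/\ln^4n$, the last three terms are $O\big(n/(\sqrt N\ln^2n)\big)$. ∎

### A.7 Proof of Theorem 3(b)

Let $w=\lceil5\ln(nN)\rceil$. For large $n$ we have $w\le\sqrt n/10$ and $N^2\xi\le n^{-2}$. Draw $\sigma$ uniformly, draw $D$ as in Section 3.1, and use Bernoulli rewards with mean

$$f=\tfrac13+\Delta D,\qquad\Delta=\min\Big\{\frac13,\frac n{3w^2\sqrt N}\Big\}.$$

Let $\hat x$ be a joint action drawn from the learner's output.

**Step 1: the learner finds few preferred actions.** By Lemma 1(a), at a cost of $n^{-2}$ in probability, we may take the rewards to be independent with means $\frac13+\Delta\psi(x_j)$. Compare this with a null experiment whose rewards have constant mean $\frac13+\Delta\psi_0$, where $\psi_0=1-e^{-1/4}$.

We have $d\psi/dz=w\theta e^{-\theta}/(1+z)\le w/e$. For $z\ge0$ this follows from $\theta e^{-\theta}\le1/e$, and for $z<0$ from $\theta/(1+z)\le1/4$. Since $\mathbb Ez^2=1/n$, the divergence between the two joint laws of $\sigma$ and the data satisfies

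$$\mathrm{KL}\le\tfrac92N\Delta^2\,\mathbb E(\psi-\psi_0)^2\le\frac{N\Delta^2w^2}n\le\frac n{9w^2}.$$

In the null experiment, $\hat x$ is independent of $\sigma$, so $z(\hat x)>1/w$ has probability at most $e^{-n/(2w^2)}$. The data-processing inequality for this event yields

$$\Pr\big(z(\hat x)>1/w\big)\le\frac{\mathrm{KL}+\ln2}{n/(2w^2)}<\frac14.$$

**Step 2: the observed rewards cannot compensate.** Return to the original experiment and delete every term satisfied by two or more samples. By Lemma 1(a), this changes $D$ with probability at most $n^{-2}$.

Condition on $\sigma$ and the sampled actions. For $j\ge1$, let class $j$ contain the terms satisfied by $x_j$ alone. Let class 0 contain the terms satisfied by no sample. The reward $r_j$ depends only on class $j$, so the classes remain independent given the rewards. The likelihood of $r_j$ varies by a factor of at most 2, since $f\in[1/3,2/3]$. Conditioning further on $\hat x$ does not change this posterior.

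Let $u_j$ be the intensity of the class-$j$ terms satisfied by $\hat x$. The prior odds that one of them is present are $e^{u_j}-1$, and the posterior odds are at most twice as large. So none is present with posterior probability at least

$$\frac1{1+2(e^{u_j}-1)}\ge e^{-2u_j}.$$

Multiplying over the classes, $D(\hat x)=0$ has posterior probability at least $e^{-2\theta(\hat x)}$. By Lemma 1(c), this is at least $e^{-e/2}>1/4$ whenever $z(\hat x)\le1/w$.

**Step 3: conclusion.** The two steps give $\Pr(D(\hat x)=0)\ge3/16-o(1)$ in the original experiment. By Lemma 1(b), some pair $(\sigma,D)$ has both $\mu(D=1)\ge1/6$ and $\Pr(D(\hat x)=0)\ge1/6$.

For this task, the uniform policy on $\{D=1\}$ is 6-covered and has return $\frac13+\Delta$. The learner's regret is therefore at least $\Delta/6$. ∎
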